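\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\mathbf E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Inference from correlated patterns at finite replica number:\\ exact moments for mismatched single-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kabashima analyzed single-layer networks whose pattern matrix has Haar-distributed singular vectors by evaluating the $n$-th moment of the partition function under a replica symmetric ansatz. We prove that a replica symmetric formula gives the exact exponential rate of this moment for every real $n>1$. The recognition model may differ from the generative model, the channel may be nonlinear, and no convexity or high-temperature condition is imposed. We assume compactly supported priors and a deterministic bounded spectrum without outliers. The channels are either Gaussian, or have finitely many outputs, contain Gaussian noise and have likelihoods bounded away from zero. When the two models agree, the result holds for every real $n>0$, and its derivative at $n=0$ is the average free energy. The main new tool is a monotonicity formula which shows that spherical bands are extremal for moments of order between one and two.
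\end{abstract}

\section{Introduction}

A single-layer network with weights $w\in\R^N$ responds to a pattern through one linear combination of the weights. If $p$ patterns form the rows of a matrix $X$, and the responses are $y=(y_1,\dots,y_p)$, then inference about $w$ is governed by the partition function
\begin{equation}
Z_P=\int\prod_{i=1}^N P(dw_i)\prod_{\mu=1}^p P\big(y_\mu\,|\,(Xw)_\mu\big).
\end{equation}
Perceptron learning and demodulation in linear vector channels both have this form. The responses are drawn with probability $Z_Q$ from a generative model $Q$, which need not coincide with the recognition model $P$.

Kabashima \cite{K} treated correlated patterns by giving $X$ Haar-distributed singular vectors and an arbitrary spectrum, extending work on Gaussian channels \cite{TUK}. His main formula comes from the moments $[Z_P^n]$, where the bracket averages over $X$ and $y$. They are evaluated at a replica symmetric (RS) saddle point for integer $n$, continued to real $n$ and differentiated at zero. Neither the symmetry of the saddle point nor the continuation is proved there, and the choice among several saddle points is left open.

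Rigorous work on this model has concentrated on the final derivative. For $P=Q$, the formula is known for independent entries \cite{BKMMZ}, for certain matrices with a Gaussian factor \cite{BMMK,Gab}, and for Gaussian channels with a narrow spectrum \cite{LFSW}. Gerbelot, Abbara and Krzakala \cite{GAK} proved the zero-temperature version for convex recognition models. For the related orthogonally invariant spin glass, the RS free energy holds under an explicit high-temperature condition \cite{FMWW}. Two recent preprints \cite{OAI} give variational formulas at all temperatures for that spin glass and for the spherical perceptron with bi-orthogonally invariant patterns. Real moments are well understood for spin glasses with Gaussian couplings \cite{Tal,CGKLM}. The closest precedent for our result is Talagrand's theorem \cite{Tal} that moments of order greater than one in the Sherrington--Kirkpatrick model are replica symmetric. His proof uses Gaussian interpolation, which is not available for Haar matrices.

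In this article we determine $\lim N^{-1}\ln[Z_P^n]$ for every real $n>1$, for nonlinear channels and mismatched models, under the assumptions of section 2. The answer is the supremum of an RS functional. For $P=Q$ the range extends to all $n>0$, and the limit commutes with differentiation at $n=0$. The range $n<1$ for $P\ne Q$, including the mismatched average free energy, is not covered. Replica symmetry breaking is expected there in general.

The upper bound follows the cavity scheme of Aizenman, Sims and Starr \cite{ASS}, with a small perturbation in the tradition of \cite{GG,Tal}. For the lower bound we start from a solvable system whose configurations lie in a spherical band, and we replace its coordinates one at a time by true ones. Each replacement is controlled by Lemma \ref{mono}. Its proof uses integrations by parts of the kind that give concavity of R\'enyi entropy along the heat flow \cite{WYG,WY}, where orders between one and two also appear.

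Section 2 defines the model. Section 3 states and proves the formula. Section 4 gives applications, and section 5 is a summary.

\section{Model definition}

Let $X=U^{\rm T}DV$, where $U\in O(p)$ and $V\in O(N)$ are independent Haar matrices and $D$ is a deterministic $p\times N$ diagonal matrix. We make the following assumptions.

\begin{itemize}
\item[(A1)] $p/N\to\alpha\in(0,\infty)$, with $p=N$ if $\alpha=1$. The empirical law of the $\min(p,N)$ singular values converges to a compactly supported law, and their largest distance from its support tends to zero. We write $\rho$ for the limiting eigenvalue distribution of $X^{\rm T}X$.
\item[(A2)] The priors $Q(dw)$ and $P(dw)$ have compact support and are not point masses.
\item[(A3)] For some $\sigma>0$ and a standard Gaussian variable $\xi$,
\[
Q(y|\Delta)=\E\, g_0(y,\Delta+\sigma\xi),\qquad P(y|\Delta)=\E\, g(y,\Delta+\sigma\xi).
\]
Either (F) $y$ ranges over a finite set and $g_0,g$ are measurable and lie between two positive constants, or (G) $y\in\R$ and $g_0,g$ are multiples of centred Gaussian densities in $y-z$, where $z$ is their second argument.
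\end{itemize}
Case (G) contains every pair of additive Gaussian channels, with equal or different noise levels. The recognition model need not be normalized. For $k\in\{0,1\}$ put
\begin{equation}
\cZ=\cZ_N(k,n)=\E_X\int dy\,Z_Q^k\,Z_P^n ,
\end{equation}
where the integral is a sum in case (F). Thus $[Z_P^n]=\cZ_N(1,n)$. If $P=Q$, this also equals $\cZ_N(0,1+n)$.

We treat weights and outputs in the same way. A \emph{site} consists of a measure $a(d\omega)$ for a quenched variable $\omega$, a vector $s=s(\omega)\in\R^k$, and a measure $f(\omega,dx)$ for a dynamical variable $x\in\R$. The weight site has $\omega=s$, $a=Q^{\otimes k}$ and $f=P$. The output site, marked by primes, has $\omega'=(y,s')$, $a'=g_0(y,s')^k\,dy\,ds'$ and $f'=g(y,x')\,dx'$. With $\cK(x,x')=(2\pi\sigma^2)^{-p/2}e^{-|x'-Xx|^2/2\sigma^2}$,
\begin{equation}\label{Z}
\cZ=\E_X\int da^{\otimes N}da'^{\otimes p}\prod_{j=1}^k\cK(s^j,s'^j)\Big(\int df^{\otimes N}df'^{\otimes p}\,\cK(x,x')\Big)^n .
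\end{equation}
This expression makes sense for every integer $k\ge0$. We write $\la\cdot\ra$ for the Gibbs average defined by the inner integral. We write $\tE$ for the average over all quenched variables, including $U$ and $V$, with weight proportional to the whole outer integrand.

\section{Analysis}

\subsection{The formula}

Fix $n>1$. A \emph{field} is a pair $\Lambda=(r,H)$, where $r\ge0$ and $H$ is a quadratic form in $(s,x)$. For a single site put
\begin{equation}
\psi_f(\Lambda)=\ln\int a(d\omega)\,\E_Y\Big(\int f(\omega,dx)\,e^{Yx-H(s,x)/2}\Big)^n,\qquad Y\sim N(0,r).
\end{equation}
Use $\tE$ and $\la\cdot\ra$ for this system too, and let $m=\la x\ra$. Its order parameter is $\cQ_f(\Lambda)=(B,\chi)$, where
\[
\chi=\tE(\la x^2\ra-m^2),\quad q=\tE m^2,\quad\kappa=\chi+nq,\quad
B=\begin{pmatrix}\kappa&\sqrt n\,\tE\, m s^{\rm T}\\ \sqrt n\,\tE\, ms&\tE\, ss^{\rm T}\end{pmatrix}.
\]
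The \emph{one-replica moments} $\tE ss^{\rm T}$, $\tE\la x\ra s$ and $\nu=\tE\la x^2\ra=\chi+q$ are linear functions of $\cQ$. So is the pairing
\[
\Lambda\cdot\cQ=n\,\tE\la H\ra-nr\kappa=\tr LB+(n-1)\lambda\chi .
\]
The last equality defines the matrix form $(L,\lambda)$ of $\Lambda$. Here $\lambda$ is the coefficient of $x^2$ in $H$, and the first diagonal entry of $L$ is $\lambda-nr$. Gaussian integration by parts gives $d\psi_f=-\frac12\,d\Lambda\cdot\cQ_f$. Define the entropies
\[
S_f(\Lambda)=\psi_f(\Lambda)+\tfrac12\Lambda\cdot\cQ_f(\Lambda),\qquad
S_0(\cQ)=\tfrac12\ln\det(2\pi eB)+\tfrac{n-1}2\ln(2\pi e\chi).
\]
For the flat site $a=ds$, $f=dx$, we write $\psi_0$ for $\psi_f$. Its order parameter equals $\cQ$ at the field $\cQ^{-1}=(B^{-1},\chi^{-1})$, and its entropy there is $S_0(\cQ)$.

The spectrum enters through one function. For positive definite matrices $B,B'$ of equal size, let
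\begin{align}
J(B,B')=\frac12\inf_{L,L'}\Big\{&-\int\rho(d\tau)\ln\det\frac{L+\tau L'(I+\sigma^2L')^{-1}}{2\pi}-\alpha\ln\det(I+\sigma^2L')\nonumber\\
&+\tr LB+\alpha\tr L'B'\Big\}.\label{J}
\end{align}
The infimum runs over symmetric $L,L'$ for which the matrices under the determinants are positive definite for all $\tau$ in the support of $\rho$. Put $\cJ(\cQ,\cQ')=J(B,B')+(n-1)J(\chi,\chi')$.

\begin{theorem}\label{main}
Assume (A1)--(A3). For $k\in\{0,1\}$ and every real $n>1$,
\begin{equation}\label{phi}
\lim_{N\to\infty}\frac1N\ln\cZ_N(k,n)=\varphi_k(n):=\sup_{\Lambda,\Lambda'}\Big\{S_f(\Lambda)+\alpha S_{f'}(\Lambda')+\cJ(\cQ,\cQ')-S_0(\cQ)-\alpha S_0(\cQ')\Big\},
\end{equation}
where $\cQ=\cQ_f(\Lambda)$, $\cQ'=\cQ_{f'}(\Lambda')$, and the supremum runs over the fields at which $\psi_f$ and $\psi_{f'}$ are finite.
\end{theorem}

For integer $n$, an RS overlap matrix of size $k+n$ is orthogonally equivalent to $B\oplus\chi I_{n-1}$. This is the block decomposition used in \cite{K}. For scalars, the substitution $\Lambda_x=L$, $\Lambda_y=\sigma^2+1/L'$ turns the spectral integral in (\ref{J}) into the one in the function $F(x,y)$ of \cite{K}. The combination of entropies in (\ref{phi}) is a finite-$n$ version of the expectation consistent free energy \cite{OW}.

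\subsection{Preliminaries}

We shall use variants of (\ref{Z}) with other dimensions and other site factors, and keep the notation $\cZ$, $\tE$, $\la\cdot\ra$ for them. The letters $c,C$ denote positive constants independent of $N$.

\paragraph{Moment bounds.}
Let $W$ be the sum of the squared norms of $s,s',x,x'$, and of $y$ in case (G). Apply Jensen's inequality to the inner integral in (\ref{Z}). Since the priors have compact support and $\cK$ is a Gaussian density in $x'$, we get $\cZ\le e^{CN}$, even after multiplying the inner integrand by $e^{cW}$. Restriction to a compact box gives $\cZ\ge e^{-CN}$. As $n\ge1$, it follows that
\begin{equation}\label{W}
\tE\la e^{cW}\ra\le e^{CN}.
\end{equation}
Hence $W/N$ has bounded exponential moments of every fixed order. Also, a term bounded by $\delta W$ in the exponent changes $\ln\cZ$ by $O(\delta N)$ for small $\delta$. We shall often use another consequence of Jensen's inequality: restricting (\ref{Z}) to an event $A$ multiplies $\cZ$ by $\tE\la1_A\ra^n\ge(\tE\la1_A\ra)^n$.

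\paragraph{Modes.}
In the singular bases, $\cK$ is a product over \emph{modes}. A mode is either a pair of coordinates $(\tilde x,\tilde x')$ coupled through a singular value, or one of the $|p-N|$ unpaired coordinates. The expression minimized in (\ref{J}) is the average over modes of the logarithm of a Gaussian integral, plus the linear terms.

Moving every singular value by at most $\delta$ changes $N^{-1}\ln\cZ$ by $O(\delta)$. It changes $J$ by at most $C\delta(\tr B+\tr B')$, because the change in each precision matrix is absorbed by adding $C\delta I$ to $L$ and $L'$. Both halves of the proof use only order parameters that are bounded independently of $\delta$. By (A1), we may therefore round the singular values to a finite net in their limiting support and pass to a subsequence.

From now on there are finitely many types $j$ of modes, with $N\beta_j+o(N)$ modes of type $j$ and $\beta_j>0$. The infimum in (\ref{J}) is then attained at the unique stationary point of a strictly convex function. The function $J$ is finite and concave, hence continuous. Let $\psi_j(\Lambda,\Lambda')$ be the analogue of $\psi_f$ for one mode, with $\Lambda$ acting on $\tilde x$ and $\Lambda'$ on $\tilde x'$. Gaussian integration shows that
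\begin{equation}\label{modes}
\sum_j\beta_j\psi_j(\Lambda,\Lambda')+\tfrac12\Lambda\cdot\cQ+\tfrac\alpha2\Lambda'\cdot\cQ'
\end{equation}
is the expression in (\ref{J}) for $(L,L',B,B')$, plus $n-1$ times that for $(\lambda,\lambda',\chi,\chi')$.

\paragraph{Concentration of overlaps.}
A \emph{block} is a set of coordinates, or the set of modes of one type. Each member $i$ carries quenched variables $s_i$ and one or two dynamical variables $x_i$. We perturb a block by multiplying the inner integrand by
\[
\exp\sum_i\big(Y_i\cdot x_i-H(s_i,x_i)/2\big),
\]
where the $Y_i\sim N(0,R)$ are independent quenched variables. With $\delta_N=N^{-1/4}$, the entries of $H$ and of $R-\delta_NI$ are parameters in $[0,\delta_N]$. The bound (\ref{W}) persists with $|Y|^2/\delta_N$ added to $W$, so $\ln\cZ$ changes by $o(N)$.

Let $m$ and $\Sigma$ be the Gibbs mean and covariance of the dynamical vectors on a block. Call a sequence of systems \emph{pure} on the block if two conditions hold. First, $\tE\tr\Sigma^2=o(N^2)$. Second, all scalar products among the quenched vectors, the dynamical vectors of one replica and the means have variance $o(N^2)$. Scalar products between distinct replicas then agree with those of the means, up to $o(N)$ in probability.

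\begin{lemma}\label{pure}
For $n>1$, the quantities that define purity are $o(N^2)$ on average over the perturbation parameters.
\end{lemma}

\begin{proof}
Let $u=\frac12\sum_i(x_i\cdot\dot Rx_i-\dot H(s_i,x_i))$. The second derivative of $\ln\cZ$ in the direction $(\dot R,\dot H)$ is
\begin{equation}\label{hoeff}
\Var_{\tE}\Big(n\la u\ra+\tbinom n2m\cdot\dot Rm\Big)+n\,\tE\Var_{\la\cdot\ra}\big(u+(n-1)\,m\cdot\dot Rx\big)+\tbinom n2\,\tE\tr(\dot R\Sigma\dot R\Sigma).
\end{equation}
To see this, let $z$ be the inner integral. Differentiation acts on $z^n$ as the operator $\mathcal D=\partial_{\dot H}+\frac12\nabla_Y\cdot\dot R\nabla_Y$. For a fixed Gibbs measure, $\mathcal Dz^n/z^n$ and $\mathcal D^2z^n/z^n$ are polynomials in $n$. For integer $n$ they are the first two moments of $\sum_au(x^a)+\sum_{a<b}x^a\cdot\dot Rx^b$ under independent replicas. Hoeffding's decomposition of the variance of this sum gives (\ref{hoeff}) for integer $n$, and the polynomial identities extend it to real $n$.

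All three terms are nonnegative. First derivatives of $\ln\cZ$ are $O(N)$ by (\ref{W}). Thus (\ref{hoeff}) has average $O(N/\delta_N)$ in each coordinate direction. The directions $\dot H$ control one-replica products. The directions $\dot R$ then control products of means and $\tr\Sigma^2$. Products of a mean with another vector follow by Jensen's and the Cauchy--Schwarz inequalities.
\end{proof}

\paragraph{Random projections.}
The next lemma is the familiar Gaussian limit for random projections \cite{DF}.

\begin{lemma}\label{proj}
Consider a pure sequence whose normalized scalar products converge. Let $s$ and $x$ denote finite lists of blockwise linear combinations of the quenched and the dynamical vectors. Let $v$ be an independent uniform unit vector. For continuous $\Phi$ of at most exponential growth,
\[
\big(v\cdot s,\ \la\Phi(v\cdot s,v\cdot x)\ra\big)\longrightarrow\big(\mathsf s,\ \E_\xi\Phi(\mathsf s,\mathsf m+\xi)\big)
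\]
in law and with all moments, jointly for finitely many $\Phi$. Here $(\mathsf s,\mathsf m)$ is centred Gaussian, with covariance the limiting normalized Gram matrix of $(s,\la x\ra)$. The vector $\xi$ is an independent centred Gaussian with the limiting thermal covariance. The members of a uniform orthonormal frame of fixed size give independent copies of $(\mathsf s,\mathsf m,\xi)$.
\end{lemma}

\begin{proof}
For bounded $\Phi$, each moment involves finitely many replicas. Their normalized Gram matrix converges in probability, so their projections converge to the stated Gaussian vector. By (\ref{W}), projections have bounded exponential moments of every order. This permits exponential growth.
\end{proof}

For vector-valued $s,x$, and continuous $G\ge0$ of compact support, put
\[
\Gamma_{R,H}(G)=\int ds\,\E_Y\Big(\int G(s,x)\,e^{Y\cdot x-H(s,x)/2}dx\Big)^n,\qquad Y\sim N(0,R).
\]
A positive multiple of $\Gamma_{R,H}$ determines $R$, $H$ and the multiple. Indeed, concentrating $G$ at one point recovers the multiple and the form $n\,x\cdot Rx-H$. Concentrating it at $(s,x)$ and $(s,\bar x)$, with relative weight $\epsilon$, recovers the mixed term $(n-1)\,x\cdot R\bar x$ at first order in $\epsilon$. Hence any linear symmetry or translation invariance of the functional is inherited by $(R,H)$.

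\subsection{The upper bound}

Suppose that $N^{-1}\ln\cZ\to F$ along a subsequence. We show that $F\le\varphi_k(n)$.

\paragraph{Step 1: a chain of systems.}
Fix a small $\varepsilon>0$ and a large integer $\ell$. Let $N_j$ be the number of modes of type $j$. The $i$-th system has $\lfloor i\ell N_j/N\rfloor$ modes of type $j$ and the corresponding numbers of sites, for $\varepsilon N/\ell\le i\le N/\ell$. The original system is appended as the last member. Perturb every block of modes, with the same parameters along the chain. The first system has $\ln\cZ\le C\varepsilon N$, so the mean increment of $\ln\cZ$ is at least $\ell(F-C\varepsilon)$.

The following two bounds hold along the chain, with constants independent of $\ell$.

(i) \emph{Every coordinate of a site or mode has a bounded fourth moment under $\tE\la\cdot\ra$.} Weights are bounded. For modes, and for outputs in case (G), the bound follows from (\ref{W}) and rotation invariance within the block. In case (F), replace $g_0$ and $g$ by $1$ at two output sites. This changes $\tE\la\cdot\ra$ by a bounded factor in both directions. The new law is invariant under rotations of these two coordinates, so it satisfies $\tE\la x_1'^4\ra=3\tE\la x_1'^2x_2'^2\ra$. The right side is bounded, by exchangeability in the original system and (\ref{W}). The same argument applies to $s'$.

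(ii) \emph{The mean thermal variances of $x$ and $x'$ are at least $c$. If $k=1$, so are the mean squares of $s$ and $s'$.} Given everything else, a dynamical coordinate has law proportional to $f(\omega,dx)e^{hx-c_1x^2/2}$, where $c_1$ is bounded and $h$ has bounded mean square. By (A2) and (A3), its conditional variance is bounded below with probability at least $1/2$. For a quenched coordinate, the logarithm of the weight relative to $a$ has second derivative bounded below, because the logarithm of the inner integral is convex in linear terms. Its first derivative has bounded mean square. A typical value can therefore be moved to a fixed compact set away from zero at bounded cost in weight.

\paragraph{Step 2: one increment.}
Suppose a step adds $\ell_w$ weights, $\ell_z$ outputs and $\ell_j=\ell\beta_j+O(1)$ modes of type $j$. Let $M$ be the old number of weights.

A Haar matrix in $O(M+\ell_w)$ can be written as $(V\oplus I)\mathcal R$, with $V$ Haar in $O(M)$ and $\mathcal R$ independent of $V$. The matrix $\mathcal R$ acts only on the $\ell_w$ new coordinates and on the span of a uniform frame $v_1,\dots,v_{\ell_w}$ in $\R^M$. On these two spaces it is
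\[
\begin{pmatrix}-O^{\rm T}&(I-O^{\rm T}O)^{1/2}\\(I-OO^{\rm T})^{1/2}&O\end{pmatrix},
\]
where $O$ is the $\ell_w\times\ell_w$ corner of the Haar matrix and is independent of the frame. One checks this by matching the last $\ell_w$ rows. We have $O\to0$ in probability. By exchangeability of the sites, the same holds under $\tE$ for the larger system. We decompose $U$ in the same way.

Let $x_i$ be the new weights and $x$ the vector of old weights. Up to vanishing errors, the new mode coordinates are $\tilde x_i=v_i\cdot x$, and the old modes see the vector $x+\sum_i(x_i-\tilde x_i)v_i$. Since $\ln\cK$ is quadratic, the old kernel is multiplied by
\begin{equation}\label{cav}
\prod_i\exp\Big((x_i-\tilde x_i)\eta_i-\frac{c_0}2(x_i-\tilde x_i)^2+o(1)\Big),\qquad\eta_i=v_i\cdot\nabla_x\ln\cK,
\end{equation}
with $c_0=\sigma^{-2}\int\tau\rho(d\tau)$. There is a similar factor for the new outputs, with $c_0=\sigma^{-2}$, and there are the same factors for the quenched vectors. Cross terms between distinct frame vectors tend to zero in probability. So does the contribution of the perturbation.

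Restrict all new coordinates of sites and modes to $[-\Theta,\Theta]$, using a continuous cutoff, and require the two corners to have norm at most $1/2$. By (i), this loses a fraction of the larger $\cZ$ that tends to zero as $\Theta\to\infty$, uniformly in large $N$. After the restriction, the exponents in (\ref{cav}), errors included, are bounded by a constant plus a constant times finitely many absolute values of random projections. Thus (\ref{W}) gives uniform integrability. It also shows that the increments are bounded above, uniformly in the step and the parameters.

A positive fraction of the choices of step and parameters therefore have increment at least $\ell(F-C\varepsilon)$, with a larger $C$. By Lemma \ref{pure}, we can make such choices so that the smaller system is pure. Pass to a subsequence on which the $\ell_j$ are constant and all normalized scalar products converge. Let $\cQ,\cQ'$ be the limiting order parameters of the weights and outputs. They are bounded, and by (ii) they are uniformly positive definite.

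\paragraph{Step 3: the cavity fields.}
Replace the factors of the new sites and new modes by test functions. Lemma \ref{proj} applies, because $\nabla\ln\cK$ is a blockwise linear combination of the vectors of the system. The ratio of the two partition functions converges to a product of functionals, one for each new coordinate.

Consider the functional for a new weight. It acts on functions of $(s,x,\tilde s,\tilde x)$. Integrate out the Gaussian variables $\eta$ in (\ref{cav}) and complete the squares. The result is a multiple of some $\Gamma_{R,H}$. Its coefficients are bounded independently of $\ell$, since they involve only bounded covariances and the inverses of the quantities in (ii).

Changing the sign of one new mode coordinate preserves Haar measure. So the functional is invariant under $(\tilde s,\tilde x)\to-(\tilde s,\tilde x)$. Consequently $R$ is diagonal and $H$ has no terms mixing the site with the mode. The functional thus splits into a field $\Lambda_1$ on the site and a field $\Lambda_2$ on the mode.

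When $(s,x)=(\tilde s,\tilde x)$, the factor (\ref{cav}) equals one. Only the normalized Gaussian law of Lemma \ref{proj} remains. This identifies the multiple as $e^{-\psi_0(\cQ^{-1})}$ and gives
\begin{equation}\label{sum}
\Lambda_1+\Lambda_2=\cQ^{-1},\qquad\Lambda_1'+\Lambda_2'=\cQ'^{-1},
\end{equation}
the second equation coming from the outputs.

Now insert the true factors and let $\Theta\to\infty$. The increment converges to
\begin{equation}\label{bethe}
\ell_w\big[\psi_f(\Lambda_1)-\psi_0(\cQ^{-1})\big]+\ell_z\big[\psi_{f'}(\Lambda_1')-\psi_0(\cQ'^{-1})\big]+\sum_j\ell_j\psi_j(\Lambda_2,\Lambda_2').
\end{equation}
The laws of the new sites and modes, with two replicas, converge to the corresponding single-site laws. By (i), their second moments converge too. Each $\psi$ in (\ref{bethe}) is bounded independently of $\ell$: the fields are bounded, and by (i) a fixed fraction of each integral comes from a fixed compact set.

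\paragraph{Step 4: consistency.}
The restricted larger system is the smaller one reweighted by factors with bounded moments, and its normalization stays away from zero. Hence the scalar products of the old coordinates have the same limits in both systems. In the larger system the sites are exchangeable, and so are the modes of each type. Therefore
\begin{equation}\label{cons}
\cQ=\cQ_f(\Lambda_1)=\sum_j\beta_j\cQ_j,\qquad\alpha\cQ'=\alpha\cQ_{f'}(\Lambda_1')=\sum_j\beta_j\cQ'_j,
\end{equation}
where $\cQ_j,\cQ_j'$ are the order parameters of a mode of type $j$ at $(\Lambda_2,\Lambda_2')$. These equations say that $(\Lambda_2,\Lambda_2')$ is stationary for (\ref{modes}), whose value there is consequently $\cJ(\cQ,\cQ')$.

Express each $\psi$ in (\ref{bethe}) through the corresponding entropy. The linear terms cancel by (\ref{sum}). Thus (\ref{bethe}) equals $\ell$ times the functional in (\ref{phi}) at $(\Lambda_1,\Lambda_1')$, plus $O(1)$. We obtain $F\le\varphi_k(n)+C\varepsilon+O(1/\ell)$. Let $\ell\to\infty$ and then $\varepsilon\to0$.

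\subsection{Comparison with spherical bands}

The functional in (\ref{phi}) is a difference of entropies and may have several local maxima. The cavity argument does not show that the highest one is reached. The next two lemmas supply the missing inequality.

\begin{lemma}\label{mono}
Let $1<n\le2$. Let the measures $f(\omega,dx)$ be supported on the sphere $|x|^2=M\nu$ in $\R^M$, with $0<\int a(d\omega)f(\omega,\R^M)^n<\infty$. For $r>0$ and $Y\sim N(0,rI)$, put
\[
u(r)=\frac1M\ln\int a(d\omega)\,\E_Yz^n,\qquad z=\int f(\omega,dx)\,e^{Y\cdot x}.
\]
Let $q=\tE|\la x\ra|^2/M$, $\chi=\nu-q$ and $\theta=1-nr\chi$. Then $u'=n(\chi+nq)/2$ and $\theta>0$. Both $q$ and $q-r\chi^2/\theta$ are nondecreasing in $r$.
\end{lemma}

\begin{proof}
Let $m$ and $\Sigma$ be the Gibbs mean and covariance, as functions of $Y$. Then $\nabla m=\Sigma$. The spherical constraint gives $\tr\Sigma=M\nu-|m|^2$, so $\nabla\tr\Sigma=-2\Sigma m$. Put $\zeta=Y/r-nm$. For vector fields $A(Y)$, integration by parts reads
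\begin{equation}\label{ibp}
\tE\,\zeta\cdot A=\tE\operatorname{div}A .
\end{equation}
Taking $A=\zeta$ gives $\tE|\zeta|^2/M=\theta/r$, so $\theta>0$. Write
\[
[A,A']=\tE\,A\cdot\Sigma A'/M,\qquad T=\tE\tr\Sigma^2/M\ge\chi^2,\qquad\gamma=[\zeta,m].
\]
Differentiation in $r$ acts as half the Laplacian in $Y$. This gives the formula for $u'$, and also
\begin{equation}\label{qprime}
q'=T+2(n-1)[m,m]+\frac{n(n-1)}{2M}\Var_{\tE}|m|^2\ \ge0 .
\end{equation}
If $\chi=0$, then $q$ is constant and there is nothing more to prove. Otherwise, with $(\theta+r\chi)^2+(n-1)r^2\chi^2=(1+(n-1)\theta^2)/n$, direct differentiation gives
\[
\frac d{dr}\Big(q-\frac{r\chi^2}\theta\Big)=\frac1{\theta^2}\Big(\frac{1+(n-1)\theta^2}n\,q'-\chi^2\Big).
\]
So we must prove that
\begin{equation}\label{ric}
q'\ge\frac{n\chi^2}{1+(n-1)\theta^2}.
\end{equation}

Apply (\ref{ibp}) to $\Sigma A$. Third derivatives of $\ln z$ are symmetric, so we get $[\zeta+2m,A]=\tE\tr(\Sigma\nabla A)/M$. The choices $A=m$ and $A=\zeta$ give
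\[
\gamma+2[m,m]=T,\qquad[\zeta,\zeta]+2\gamma=\chi/r-nT .
\]
Hence $[\zeta+2m,\zeta+2m]=\chi/r+(2-n)T$. The Cauchy--Schwarz inequality for $\zeta+2m$ and $m$ yields
\begin{equation}\label{gam}
\gamma\le T-\frac{2T^2}{\chi/r+(2-n)T}\le\gamma_0+T-\chi^2,\qquad\gamma_0=\frac{\chi^2\theta}{\theta+2r\chi}.
\end{equation}
The second inequality holds because the fraction is increasing in $T$.

Next put $\Omega=\tE\tr(\nabla\zeta)^2/M=\theta^2/r^2+n^2(T-\chi^2)$ and $\delta=|\zeta|^2-\operatorname{div}\zeta$. By (\ref{ibp}), $\tE\,\delta\phi=\tE\,\zeta\cdot\nabla\phi$ for scalar functions $\phi$. Therefore $\tE\delta=0$ and $\tE\,\delta|m|^2=2M\gamma$. Taking $\phi=\delta$ and integrating by parts once more gives
\[
\tE\delta^2=M\Omega+\tE\,\zeta\cdot(\nabla\zeta)\zeta=M\big(\Omega+\theta/r^2-n[\zeta,\zeta]\big)=2M(\Omega+n\gamma).
\]

If $\gamma\le0$, then (\ref{qprime}) gives $q'\ge nT-(n-1)\gamma\ge n\chi^2$, which implies (\ref{ric}). If $\gamma>0$, then $\Var_{\tE}|m|^2\ge2M\gamma^2/(\Omega+n\gamma)$ by Cauchy--Schwarz, and (\ref{qprime}) gives
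\[
q'\ge nT-(n-1)h(\gamma,\Omega),\qquad h(\gamma,\Omega)=\frac{\gamma\Omega}{\Omega+n\gamma}.
\]
The function $h$ increases in both variables. With $\pi=n\gamma/(\Omega+n\gamma)\in[0,1]$, we have $\partial_\gamma h+n^2\partial_\Omega h=(1-\pi)^2+n\pi^2\le n$. So (\ref{gam}) implies
\[
h(\gamma,\Omega)\le h(\gamma_0,\theta^2/r^2)+n(T-\chi^2)=\frac{n\chi^2\theta^2}{1+(n-1)\theta^2}+n(T-\chi^2).
\]
Thus $q'$ exceeds the right side of (\ref{ric}) by at least $n(2-n)(T-\chi^2)\ge0$.
\end{proof}

Call a site \emph{regular} if its quenched measure is $a(d\omega)\,ds$ with $a$ finite, and $f=G_\omega(s,x)\,dx$. Here the $G_\omega$ are continuous, uniformly bounded and supported in one compact set. Define the band entropy
\[
S_b(\cQ)=\tfrac12\ln(\kappa-nb^2)+\tfrac{n-1}2\ln\chi .
\]
Up to an additive constant, this is the entropy of replicas with order parameter $\cQ$ whose normalized projection on a given direction is $b$.

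\begin{lemma}\label{comp}
Let $1<n\le2$. For a regular site and a field $\Lambda_*=(r_*,H_*)$ with $r_*>0$, put
\[
\cQ_*=\cQ_f(\Lambda_*),\qquad\theta_*=1-nr_*\chi_*,\qquad b_*^2=q_*-r_*\chi_*^2/\theta_* .
\]
Then $\kappa_*>nb_*^2$, and $b_*^2$ is at least the mean square of the linear regression of $x$ on $s$. Let $\cQ$ have the same one-replica moments as $\cQ_*$, with $\chi>0$ and $\kappa>nb_*^2$. Then for every field $\Lambda$,
\[
\psi_f(\Lambda)+\tfrac12\Lambda\cdot\cQ-S_{b_*}(\cQ)\ge S_f(\Lambda_*)-S_{b_*}(\cQ_*).
\]
\end{lemma}

\begin{proof}
For the single site, (\ref{ibp}) gives $\tE\zeta^2=\theta_*/r_*>0$, $\tE\zeta m=\chi_*$ and $\tE\zeta s=0$. Bessel's inequality for $m$ proves the claim about $b_*^2$. Also $\kappa_*-nb_*^2=\chi_*/\theta_*>0$.

Take $M$ copies of the site. Keep only configurations whose empirical second moments of $(s,x)$ are within $M^{-1/3}$ of those of $\cQ_*$. Project $x$ radially onto the sphere $|x|^2=M\nu_*$. Let $u_M$ and $q_M$ be the functions of Lemma \ref{mono} for the resulting measure.

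The projection changes the exponent by at most $CM^{1/6}|Y|$, and hence changes $u_M$ by $o(1)$. Write $H[\cQ_*]$ for the mean of $H$ under the one-replica moments of $\cQ_*$. On the restricted set the empirical mean of $H$ is $H[\cQ_*]+o(1)$. Dropping the restriction therefore gives
\begin{equation}\label{cher}
u_M(r)\le\psi_f(r,H)+\tfrac n2H[\cQ_*]+o(1)
\end{equation}
for every $(r,H)$. At $(r_*,H_*)$ equality holds up to $o(1)$, because by Chebyshev's inequality the restriction has probability tending to one under $\tE\la\cdot\ra$. Since $u_M$ is convex, its derivative at $r_*$ converges to that of the right side. So $q_M(r_*)\to q_*$, and $b_M^2:=(q_M-r\chi_M^2/\theta_M)(r_*)\to b_*^2$.

With $\nu=\nu_*$ fixed, put $v_b(r)=\max_q\{S_b+nr\kappa/2\}$. This depends on $b$ only through $b^2$, which may be any real number below $\nu$. The maximizer solves $q-r\chi^2/\theta=b^2$ with $\theta>0$, and $v_b'=n\kappa/2$ there. For fixed $r$, the left side of this equation increases with $q$. Lemma \ref{mono} therefore shows that $u_M'-v_{b_M}'$ is nonpositive for $r<r_*$ and nonnegative for $r>r_*$. So $u_M-v_{b_M}$ is smallest at $r_*$.

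Let $M\to\infty$ and use (\ref{cher}). This gives
\[
\psi_f(r,H)+\tfrac n2H[\cQ_*]-v_{b_*}(r)\ge\psi_f(\Lambda_*)+\tfrac n2H_*[\cQ_*]-v_{b_*}(r_*)=S_f(\Lambda_*)-S_{b_*}(\cQ_*).
\]
Finally, $v_{b_*}(r)\ge S_{b_*}(\cQ)+nr\kappa/2$ and $\Lambda\cdot\cQ=nH[\cQ_*]-nr\kappa$.
\end{proof}

\subsection{The lower bound}

Fix fields $\Lambda_*,\Lambda_*'$ in the domain of (\ref{phi}), with order parameters $\cQ_*,\cQ_*'$. We show that $\liminf N^{-1}\ln\cZ$ is at least the functional at this pair. By continuity we may assume $r_*,r_*'>0$.

\paragraph{Step 1: reductions.}
Let $j=\lceil n\rceil-2$. Expand $j$ of the $n$ powers in (\ref{Z}) and regard the resulting replicas as additional quenched vectors. This replaces $(k,n)$ by $(k+j,n-j)$ without changing $\cZ$.

In $\psi_f$, the same expansion shifts $Y$ by $r$ times the sum of the $j$ replicas. So $\psi_f$ keeps its value at a new field with the same $r$. After an orthogonal change of replica basis, $B$ becomes $B\oplus\chi I_j$ and $L$ becomes $L\oplus\lambda I_j$. Hence $S_f$ and $S_0$ are unchanged. So is $\cJ$, since a direct sum of minimizers in (\ref{J}) is stationary. We may thus assume $1<n\le2$, with $k$ arbitrary.

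Next restrict all site variables to a large compact set, which decreases $\cZ$. Then convolve $s$ and $x$ with a continuous probability density supported in a ball of radius $\delta$. This changes $\ln\cZ$ by $O(\delta N)$, because $\ln\cK$ changes by at most that much. The sites are now regular, if we put the $n$-th root of the density of $s$ into $G_\omega$. By dominated convergence, the functional at $(\Lambda_*,\Lambda_*')$ changes by an arbitrarily small amount.

\paragraph{Step 2: the reference system.}
We describe the weight side, and the output side is treated identically. Introduce one more quenched coordinate $e$ at each site. Fix a small $\eta>0$. Let $t$ be a covariance matrix for $(e,s,x)$ with the following properties:
\begin{itemize}
\item its $(s,x)$ part is given by $\cQ_*$;
\item $e$ has variance one and is uncorrelated with $s$;
\item the regression of $x$ on $(e,s)$ has mean square $b_*^2+\eta$.
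\end{itemize}
By Lemma \ref{comp}, such a matrix exists. Let $\cQ_*^+=(B_*^+,\chi_*)$ be $\cQ_*$ with $e$ adjoined to $s$. For small $\eta$, both $t$ and $B_*^+$ are positive definite.

A \emph{reference block} of $K$ coordinates carries Lebesgue measure for $e,s,x$. It contributes to the inner integrand the factor
\[
e^{-\Pi_K},\qquad\Pi_K=\frac AN\|T_K-Kt\|^2,
\]
where $T_K$ is the Gram matrix of $(e,s,x)$ on the block and the norm is the Frobenius norm. Let $\cZ_{\rm ref}$ be the partition function with all $N$ weights in one reference block and all $p$ outputs in another. We claim that for every fixed $A$,
\begin{equation}\label{ref}
\liminf\frac1N\ln\cZ_{\rm ref}\ge\cJ(\cQ_*,\cQ_*')+S_0(\cQ_*^+)-S_0(\cQ_*)+\alpha\big[S_0(\cQ_*'^+)-S_0(\cQ_*')\big].
\end{equation}

Both blocks are rotation invariant, so we may take $X=D$. The Gibbs variational inequality, used for the inner and then the outer integral, bounds $\ln\cZ_{\rm ref}$ below for any joint trial law. The bound is the entropy of the quenched variables plus the mean of their log kernels, plus $n$ times the conditional entropy and mean log weight of $(x,x')$. We choose a Gaussian trial law under which the modes are independent.

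The minimizer for $J(B_*,B_*')$ defines a centred Gaussian vector $(u,s;u',s')$ for each mode. The minimizer for $J(\chi_*,\chi_*')$ defines a centred Gaussian pair, whose covariance we call $\Xi$. For unpaired modes, omit the absent variables. By stationarity, the average marginal covariances are $B_*,B_*'$ and $\chi_*,\chi_*'$. Each value of $J$ is the sum over modes, divided by $N$, of the entropy plus the mean log kernel, up to $o(1)$.

Draw $e$ given $(u,s)$ from the conditional law of the Gaussian vector with covariance $B_*^+$. This adds entropy $S_0(\cQ_*^+)-S_0(\cQ_*)$ per coordinate. Draw $e'$ in the same way. Let $\bar u$ and $\Sigma$ be the conditional mean and covariance of $(u,u')$ given $(e,s,e',s')$. Given these quenched variables, let $(x,x')$ be Gaussian with mean $\bar u/\sqrt n$ and covariance $(\Sigma+(n-1)\Xi)/n$.

The average one-replica covariances are then $t$ and $t'$, so the penalties have mean $o(N)$. Since the log kernel is a quadratic form plus a constant, $n$ times its mean at $(x,x')$ equals its mean at $(u,u')$ plus $n-1$ times its mean under $\Xi$. By concavity,
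\[
n\ln\det\frac{\Sigma+(n-1)\Xi}n\ge\ln\det\Sigma+(n-1)\ln\det\Xi .
\]
Adding these contributions proves (\ref{ref}).

\paragraph{Step 3: replacing one coordinate.}
We now replace reference coordinates by true sites, first for the weights and then for the outputs. Fix $\varepsilon>0$. Let $\cZ_K$ have $K\ge\varepsilon N$ reference coordinates on the side being treated, and true sites on the rest of that side.

The bounds leading to (\ref{W}) hold for these systems, with $e$ included in $W$ and constants independent of $A\ge1$ once $N$ is large. The upper bound follows from the quartic confinement. The lower bound follows from a Gaussian trial law with covariance $t$. Comparing $A$ with $A/2$ gives $\tE\la e^{\Pi_K/2}\ra\le e^{CN}$. So with probability tending to one,
\begin{equation}\label{near}
\|T_K/K-t\|\le C/(\varepsilon\sqrt A).
\end{equation}

Perturb the reference block, with parameters independent of $K$. Let $\cZ_{K-1}[G]$ be the partition function in which the last coordinate is removed from the block and given the factor $G(e,s,x)$. Write $t_1$ for the Gram matrix of that single coordinate. Then
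\[
\Pi_K-\Pi_{K-1}=h\cdot(t_1-t)-\frac AN\|t_1-t\|^2,\qquad h=\frac{2A}N(T_K-Kt).
\]
The perturbation at this coordinate tends to zero, so
\begin{equation}\label{ratio}
\cZ_{K-1}[G]/\cZ_K=\tE\big\la G\,e^{h\cdot(t_1-t)}\big\ra^n+o(1).
\end{equation}
A true site is obtained by taking $G=\pi(e)^{1/n}G_\omega(s,x)$, with $\pi$ a continuous compactly supported probability density, and integrating over $a(d\omega)$.

By rotation invariance, the last coordinate is a projection of the block on a uniform direction. Jensen's inequality and (\ref{near}) therefore bound the increments $\ln(\cZ_{K-1}/\cZ_K)$ below by a constant, for large fixed $A$. By Lemma \ref{pure}, all but a vanishing fraction of the steps and parameters are pure. It thus suffices to bound the increments along pure subsequences with converging scalar products.

Along such a subsequence, let $\bar t=\lim T_K/K$. Let $\cQ^+$ be the limiting order parameter of the block, and $\cQ$ its part without $e$. Then $h$ converges to a nonnegative multiple of $\bar t-t$. The thermal variance $\chi$ is positive. Indeed, integration by parts in the block gives $K=-\tE\la(x-m)\cdot\nabla\ln(\text{weight})\ra$, and the gradient has mean square at most $C_AN$.

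Let $(\cQ^+)^{-1}=(r,H^+)$. By Lemma \ref{proj}, the ratio (\ref{ratio}) converges to
\[
e^{-\psi_0((\cQ^+)^{-1})-nh\cdot t}\,\Gamma_{r,H}(G),\qquad H=H^+-2h\cdot t_1 .
\]
In $\cZ_{K-1}[G]$, the variable $e$ of the removed coordinate occurs only in $G$. The functional is thus invariant under translations of $e$, so $H$ does not involve $e$. Put $\Lambda=(r,H)$. Since $(\cQ^+)^{-1}\cdot\cQ^+=\Lambda\cdot\cQ+2nh\cdot\bar t$, the increment converges to
\begin{equation}\label{inc}
\psi_f(\Lambda)+\tfrac12\Lambda\cdot\cQ-S_0(\cQ^+)+nh\cdot(\bar t-t).
\end{equation}
The last term is nonnegative.

Let $\bar t_0$ be the $(e,s)$ part of $\bar t$, and let $\bar b^2$ be the mean square of the regression of $x$ on $(e,s)$ under $\bar t$. A Schur complement gives
\[
S_0(\cQ^+)=\tfrac12\ln\det(2\pi e\,\bar t_0)+S_{\bar b}(\cQ)+\tfrac n2\ln(2\pi e),
\]
where $e$ in $2\pi e$ is Euler's number.

For a regular site the law of $(s,x)$ is absolutely continuous. So (\ref{hoeff}) shows that $\psi_f(r_*,\cdot)$ has a positive definite Hessian. By the inverse function theorem and (\ref{near}), for large $A$ there is $\bar H$ close to $H_*$ such that $\cQ_f(r_*,\bar H)$ has the same one-replica moments as $\cQ$. Its band parameter $\bar b_*^2$ is close to $b_*^2$, whereas $\bar b^2$ is close to $b_*^2+\eta$. Hence $S_{\bar b}(\cQ)\le S_{\bar b_*}(\cQ)$.

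Apply Lemma \ref{comp} at the field $(r_*,\bar H)$. It shows that (\ref{inc}) is at least
\begin{equation}\label{gain}
S_f(\Lambda_*)-S_0(\cQ_*^+)-O(\eta)-o_{A\to\infty}(1),
\end{equation}
whatever the values of $\Lambda$ and of the overlap in $\cQ$.

\paragraph{Step 4: completion.}
Stop when $K=\lceil\varepsilon N\rceil$, and remove the perturbation. For $A\ge\varepsilon^{-2}$, (\ref{near}) and (\ref{W}) allow us to restrict to $W\le CN$ and to squared norm at most $C\varepsilon N$ on the block, at the cost of a constant factor. On this set, replacing the block coordinates by any bounded values changes each $\ln\cK$ by at most $C\sqrt\varepsilon N$. The restricted block has volume at most $e^{C\varepsilon N}$, and $K$ true sites have mass at least $e^{-C\varepsilon N}$. So replacing the whole remaining block by true sites costs at most $C\sqrt\varepsilon N$ in $\ln\cZ$.

Sum (\ref{gain}) over the weights and over the outputs, and add (\ref{ref}). The terms $S_0(\cQ_*^+)$ and $S_0(\cQ_*'^+)$ cancel. Let $A\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. What remains is the functional in (\ref{phi}) at $(\Lambda_*,\Lambda_*')$. This completes the proof of Theorem \ref{main}.\hfill$\square$

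\section{Examples}

\subsection{Atypical data under a mismatched model}

The function $\varphi_1$ is convex, so it is differentiable outside a countable set.

\begin{corollary}\label{ld}
Assume (A1)--(A3). Let $\varphi_1$ be differentiable at some $n>1$, and put $F=\varphi_1'(n)$. For data drawn from the generative model,
\[
\frac1N\ln\Pr\Big(\Big|\frac1N\ln Z_P-F\Big|<\delta\Big)\longrightarrow\varphi_1(n)-nF
\]
as $N\to\infty$ and then $\delta\to0$, with either the upper or the lower limit in $N$.
\end{corollary}

\begin{proof}
Reweight the data by $Z_P^n$. Chernoff bounds, with Theorem \ref{main} at exponents slightly above and below $n$, show that the event has probability tending to one. On the event, the reweighting factor is $e^{N(nF-\varphi_1(n)+O(\delta)+o(1))}$.
\end{proof}

\subsection{The matched model}

\begin{corollary}\label{matched}
Assume (A1)--(A3) and $P=Q$. For every real $n>0$,
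\[
\lim_{N\to\infty}\frac1N\ln[Z_Q^n]=\varphi_0(1+n),\qquad\text{and}\qquad
\lim_{N\to\infty}\frac1N[\ln Z_Q]=\lim_{n\downarrow0}\frac{\varphi_0(1+n)}n .
\]
\end{corollary}

\begin{proof}
The first statement is Theorem \ref{main} with $k=0$. For the second, we check that for each $\delta>0$, a deviation of $\ln Z_Q$ from its mean by $\delta N$ has exponentially small probability.

Let $w^0$ be the generating weights. In case (F), the outputs are independent given $(w^0,X)$, and each changes $\ln Z_Q$ by $O(1)$. Since $\ln Q(y|\cdot)$ is Lipschitz, the conditional mean is $CN$-Lipschitz in $X$ for the operator norm and $C\sqrt N$-Lipschitz in $w^0$. Bounded differences and concentration on the orthogonal group \cite{Led} handle $y$, $U$ and $V$. (A coordinate reflection, which switches between the components of the group, changes the conditional mean by $O(\sqrt N)$.) The remaining mean depends only on the empirical law of $w^0$, and is continuous in it on the scale $N$, uniformly in $N$. That law concentrates exponentially. In case (G), the same Lipschitz bounds hold when the noise vector has norm $O(\sqrt N)$, and Gaussian concentration replaces bounded differences.

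We also have $\ln Z_Q\le CN$ and $[\ln Z_Q]\ge-CN$. So for each $\delta$ and all sufficiently small $n>0$,
\[
n[\ln Z_Q]\le\ln[Z_Q^n]\le n[\ln Z_Q]+n\delta N+O(1).
\]
Divide by $nN$, and let $N\to\infty$, $n\to0$ and $\delta\to0$.
\end{proof}

Thus, for matched models, computing the RS moments at real $n$ and differentiating at zero gives the true average free energy. Corollary \ref{ld} also extends to all $n>0$, with $\varphi_0(1+n)$ in place of $\varphi_1(n)$.

\subsection{The Ising perceptron with orthogonal patterns}

Suppose the output set is finite, and $\ln P(y|\cdot)$ and $\ln Q(y|\cdot)$ are bounded and uniformly continuous. They are then uniform limits of the logarithms of their Gaussian smoothings. Hence, under (A1) and (A2), $\lim N^{-1}\ln\cZ_N(k,n)$ exists for $n>1$. It equals the limit of (\ref{phi}) as $\sigma\to0$, with $g=P$ and $g_0=Q$.

This covers a positive-temperature version of the last example in \cite{K}. Take uniform weights $\pm1$ and $P(y|\Delta)=e^{-\mathcal V(y\Delta)}$, for a bounded uniformly continuous loss $\mathcal V$. Take uniformly random labels and orthogonal patterns, so that $\alpha<1$ and $\rho=(1-\alpha)\delta_0+\alpha\delta_1$. The $n$-th moment is $2^{-p}\cZ_N(0,n)$. On the weight side only $r$ matters, and with $Y\sim N(0,r)$,
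\[
q=\frac{\E\cosh^nY\tanh^2Y}{\E\cosh^nY},\qquad\chi=1-q,\qquad S_f=\ln\E\cosh^nY-\frac{nr}2\big(1+(n-1)q\big).
\]
All real moments of order greater than one are therefore given by the RS formula, at every such pattern ratio and every positive temperature. This does not determine the storage capacity.

\section{Summary}

Under (A1)--(A3), we have proved an exact replica symmetric formula for the moments of real order $n>1$ of a single-layer network with correlated patterns. It holds for nonlinear channels and for different generative and recognition models. For matched models it gives every positive moment and the average free energy. The upper bound comes from a cavity argument for Haar matrices. The lower bound comes from comparing each site with a spherical band.

Mismatched moments of order $n<1$ and hard, noise-free channels are not treated here. Nor are spectra with outliers or random singular values, whose rare fluctuations may contribute to moments at the exponential scale.

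\end{document}
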